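# The limit accuracy of noisy nonconvex derivative-free optimization when the scaling of the variables is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** We study derivative-free optimization (DFO) of a nonconvex function of $n$ variables that is bounded below and whose values have errors of size at most $\omega$. Its gradient is 1-Lipschitz in the norm of an unknown positive definite matrix. The solver knows only an interval, with end-point ratio $\kappa$, that contains the eigenvalues. The goal is a point whose gradient is at most $\varepsilon$ in the dual norm and whose value exceeds the starting value by at most $\varepsilon^2$. We show that, in high dimensions and for budgets of $N\le e^{cn}$ evaluations that exceed a fixed polynomial, the best attainable accuracy is

$$\varepsilon^2\approx n\omega\log\bigl(1+\sqrt{\kappa/n}\bigr),$$

up to factors logarithmic in $n$ and $N$. The upper bound is attained by randomized methods whose cost is polynomial, of high degree, in $n$ and $\log\kappa$, and nearly linear in the initial gap divided by $\varepsilon^2$. Randomization and uphill moves are both needed for large $\kappa$: deterministic methods, and methods that return their best point, can be stopped at $\varepsilon^2$ of order $\omega\sqrt{n\kappa/\log N}$.

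**Keywords** Noisy derivative-free optimization · limit accuracy · matrix adaptation · Langevin algorithm · lower bound

**Mathematics Subject Classification** 90C56; 90C26; 68Q25.

## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and possibly nonconvex. Only values $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\omega$ can be observed. The gradient $g$ is not available.

Kimiaei [8] analyzed the randomized line search solver `VRDFON` for (1). If $g$ has Euclidean Lipschitz constant $L$ and the step sizes are tuned to the noise level, then with high probability one of its best points has a gradient of Euclidean norm $O(\sqrt{nL\omega})$. The angle condition behind this bound holds for any scaling of the variables [8, 9], but the scaling must be chosen in advance, and the analysis uses the trivial one.

This choice matters. Suppose that $f(x)=F(Sx)$, where $\nabla F$ is 1-Lipschitz and $S$ is an unknown matrix with condition number $\sqrt\kappa$. The meaningful measure of stationarity is then $|\nabla F(Sx)|$, and the bound of [8] gives only $O(\sqrt{n\kappa\omega})$ for it. Model-based methods and matrix adaptation strategies, which are compared with `VRDFON` in [8], try to learn $S$. But they must learn it from the same noisy values. We ask how much accuracy is lost because the scaling is unknown.

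Earlier work covers the following parts of this question.

• **Noise with a fixed scaling.** Line searches and gradient estimates under bounded noise are analyzed by Berahas et al. [4, 5]. Jin et al. [7] found the noise tolerance for second-order stationary points. Noise thresholds for convex problems are studied by Singer & Vondrák [18], Li & Risteski [14], and Pasechnyuk-Vilensky et al. [16]. The lower bounds in [7, 14, 16] hide a random direction, and so does ours.

• **Learning the scaling under convexity assumptions.** The annealing method of Belloni et al. [3] reaches a gap of $O(n\omega)$ for convex functions. Lee & Valiant [12] combine Gaussian smoothing and ellipsoids for star-convex functions. Kunstner et al. [11] use exact gradients and cutting planes to compete with the best diagonal scaling of a strongly convex function.

• **Matrix adaptation.** Evolution strategies [6] adapt a Gaussian distribution without assuming convexity. Kimiaei & Yousefi [10] point out that the available convergence results give no evaluation complexity for them under noise.

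• **Langevin methods.** Zhang et al. [20] use them to escape local minima caused by noise. Balasubramanian et al. [1] show that they reach small Fisher information without convexity.

To our knowledge, no earlier result gives the limit accuracy for nonconvex functions with an unknown scaling. We determine it up to logarithmic factors in the dimension and the budget, for solutions whose value is at most $\varepsilon^2$ above the starting value. Apart from these factors, the limit accuracy is $(n\kappa)^{1/4}\sqrt\omega$ for $\kappa\le n$ and $\sqrt{n\omega\log\kappa}$ for $\kappa\ge n^2$. Thus the loss from bad scaling stops being a power of $\kappa$, but it never stops growing.

The upper bound for large $\kappa$ comes from a new algorithm, `ALDFO` (adaptive Langevin DFO), with three main ingredients:

• A Gaussian is expanded around the best point until it is wide enough in every direction of the unknown metric.

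• A Langevin process is run on the smoothed objective, at a temperature equal to the noise level.

• The smoothing is narrowed whenever it hides too much variation of the objective.

The central estimate, Proposition 4, bounds the true gradient in the unknown metric by the variation that the smoothing hides.

Section 2 gives the assumptions and the main theorem. Section 3 describes `ALDFO`, and Section 4 proves the upper bounds. Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2 Preliminaries

Let $n\ge2$, and let $|\cdot|$ be the Euclidean norm. For a positive definite matrix $A$, put $\|d\|_A=(d^TAd)^{1/2}$ and $\|g\|_*=(g^TA^{-1}g)^{1/2}$. We make three assumptions.

(A1) The function $f$ is differentiable, and there is a matrix $A$ with $\kappa^{-1}LI\preceq A\preceq LI$ such that
$$\|g(x)-g(y)\|_*\le\|x-y\|_A\quad\text{for all }x,y.$$

(A2) The infimum $\widehat f$ of $f$ is finite. We write $\Delta=f(x^0)-\widehat f$, where $x^0$ is the starting point.

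(A3) An evaluation at $x$ returns a value $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\omega$. This value is either a fixed Borel function of $x$, or is drawn afresh from a law that depends measurably on $x$ alone.

An algorithm knows $L$, $\kappa$ and $\omega>0$, but not $A$. In the example $f(x)=F(Sx)$ we have $A=S^TS$ and $\|g(x)\|_*=|\nabla F(Sx)|$.

We call $x$ an **$\varepsilon$-solution** if

$$\|g(x)\|_*\le\varepsilon\quad\text{and}\quad f(x)\le f(x^0)+\varepsilon^2. \tag{2}$$

The stationarity notion of [8] refers to points with small gradient in the level set of $x^0$. In (2) this level is relaxed by $\varepsilon^2$, which is the order of the decrease that a gradient of size $\varepsilon$ guarantees. Theorem 3 shows that some relaxation is necessary for large $\kappa$.

Throughout, $\log$ is the natural logarithm and

$$\ell=\lceil\log(2n\kappa)\rceil,\qquad m=\frac{n}{2\log(8N+8)},$$

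where $N$ is a budget of evaluations.

**Theorem 1** *Assume (A1)–(A3). There is an absolute constant $C$ such that the following hold.*

*(i) Let $\varepsilon^2\ge C\omega\min\{\sqrt{n\kappa},\,n\ell\}$. With probability at least $2/3$, a randomized algorithm returns an $\varepsilon$-solution after at most*
$$(n\ell)^C\,(1+\Delta/\varepsilon^2)\log(2+\Delta/\varepsilon^2)$$
*evaluations.*

*(ii) Let $m\ge2$ and*
$$\omega\le\varepsilon^2\le\frac{m\omega}{1080}\log\bigl(1+\sqrt{\kappa/m}\bigr).$$
*For every randomized algorithm with $N$ evaluations there is a problem with $\Delta\le36\varepsilon^2$ on which, with probability at least $3/4$, no evaluated or returned point is an $\varepsilon$-solution.*

Put $\varepsilon_\omega^2=n\omega\log(1+\sqrt{\kappa/n})$. The threshold in (ii) is $\Omega(\varepsilon_\omega^2/\log(N+2))$. The threshold in (i) is $O(\varepsilon_\omega^2)$ if $\kappa\le n$ or $\kappa\ge n^2$, and $O(\varepsilon_\omega^2\log n)$ in between. The range in (ii) is nonempty once $m$ exceeds an absolute constant. Table 1 compares the bounds.

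| setting | bound on $\Vert g\Vert_*^2/\omega$ | reference |
|---|---|---|
| `VRDFON`, $A$ unknown | $O(n\kappa)$ | [8] |
| smoothing, $A$ known | $O(\sqrt n)$ | Proposition 8 with $\kappa=1$ |
| $\varepsilon$-solutions, $A$ unknown | $O(\min\{\sqrt{n\kappa},n\ell\})$ | Theorem 1(i) |
| $\varepsilon$-solutions, $A$ unknown | $\Omega(m\log(1+\sqrt{\kappa/m}))$ | Theorem 1(ii) |
| best-point or deterministic methods, $A$ unknown | $\Omega(\sqrt{m\kappa})$ | Theorem 3 |

Table 1: Limit accuracy in the metric of the problem. The lower bounds assume that $m$ is large.

Dividing $f$ by $\omega$ and rescaling $x$ gives $\omega=L=1$. This divides $\|g\|_*$ by $\sqrt\omega$. All algorithms and proofs below use this normalization, so that

$$\kappa^{-1}I\preceq A\preceq I,\qquad |g|\le\|g\|_*\le\sqrt\kappa\,|g|. \tag{3}$$

The letters $z,z',z_i,\zeta$ denote independent standard Gaussian vectors.

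## 3 The `ALDFO` algorithm

`ALDFO` repeatedly calls `PROBE`, which uses the three subalgorithms `GROW`, `LANG` and `CUT`. The parameters are

$$H=100n\ell,\quad D=40H,\quad \Lambda=D^{12},\quad J=D^3,\quad M=D^7,\quad \delta=D^{-58},\quad T=\log(\kappa D^5).$$

They are chosen to keep the proofs short. Since $\ell\ge2$, we have $D\ge16000$, $\log D\le6.2\ell$ and $T\le32\ell$.

An evaluation is called **low** if it returns a value at most $\tilde f_{\rm best}-H+1$.

**Algorithm 1** `ALDFO`, with failure probability $0<\eta\le1/20$

1. Set $x_{\rm best}=x^0$ and $\tilde f_{\rm best}=\tilde f(x^0)$.
2. For $k=1,2,\dots$, make $\lceil\delta^{-1}\log(4k^2/\eta)\rceil$ independent calls to `PROBE`.
   - If some evaluation was low, take that point and value as the new $x_{\rm best}$ and $\tilde f_{\rm best}$.
   - Otherwise stop. Return $x_{\rm best}$ and the outputs of the first $\lceil\log_2(2/\eta)\rceil$ of these calls.

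### 3.1 `PROBE`, a search around the best point

Inside `PROBE` we shift arguments and values so that $x_{\rm best}=0$ and $\tilde f_{\rm best}=0$. Hence $|f(0)|\le1$. Observed values are clipped by
$$[t]=\max\{-H,\min\{t,D\}\}.$$
For an invertible matrix $B$ and a sample size $K$, define

$$\hat q(x,B,K)=\frac1K\sum_{i=1}^K[\tilde f(x+Bz_i)]\,z_i .$$

**Algorithm 2** `PROBE`

1. Obtain $B_0$ from `GROW`. Set $\Sigma_0=B_0B_0^T$ and $P=P_0=2\Sigma_0^{-1}$.
2. In each round $j=1,\dots,J$:
   - set $B=P^{-1/2}$ and obtain $X$ from `LANG`;
   - set $Y_j=X+Bz$ and evaluate $\tilde f(Y_j)$;
   - update $P$ by `CUT`.
3. Return $Y_j$ for a uniformly random $j$.

### 3.2 `GROW`, an expansion step

`GROW` stretches a Gaussian along any direction in which the average value increases only slowly.

**Algorithm 3** `GROW`

1. Set $B=I$ and $t=1/(5D)$.
2. For $k=0,1,\dots,HD/2$:
   - compute $\hat S=\kappa^{-1}B^TB+\frac1M\sum_{i=1}^M[\tilde f(Bz_i)](z_iz_i^T-I)$;
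   - if $\hat S\succeq7I$ or $k=HD/2$, return $B_0=B$;
   - otherwise take a unit vector $u$ with $u^T\hat Su<7$ and replace $B$ by $B(I+tuu^T)$.

### 3.3 `LANG`, a Langevin step

**Algorithm 4** `LANG`

1. Set $Q=(\Sigma_0-P^{-1})^{-1}$, $W=BQB$, $\tau=4D\Lambda$, $M'=100nD^2\tau^2$ and $h=1/M'$.
2. Draw $\xi_0\sim\mathcal N(0,W^{-1})$. With a Brownian motion $w_t$, set for $kh\le t\le(k+1)h$
$$\xi_t=\xi_{kh}-(t-kh)G_k+\sqrt2\,(w_t-w_{kh}),\qquad G_k=W\xi_{kh}+\hat q(B\xi_{kh},B,M').$$
3. Return $X=B\xi_t$ for a uniformly random $t\in[0,\tau]$.

### 3.4 `CUT`, a narrowing step

`CUT` inspects the objective at a random scale below that of the current smoothing.

**Algorithm 5** `CUT`

1. Draw $\lambda$ uniformly from $[0,T]$ and set $s=e^{-\lambda}$.
2. Set $X'=X+\sqrt{1-s}\,Bz'$ and $\hat q=\hat q(X',\sqrt sB,M)$.
3. If $|\hat q|^2\ge175n$, make a **cut**: set $a=B^{-1}\hat q/5$ and replace $P$ by
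$$P^+=\Bigl(1-\frac1n\Bigr)P+\frac1n\bigl(aa^T+P_0\bigr).$$

This is a variant of the parallel cut of the ellipsoid method; see [11] for a related update. It preserves $P\succeq P_0$. Hence `LANG` is well defined and

$$0\prec Q\preceq P_0\preceq P,\qquad 0\prec W\preceq I. \tag{4}$$

Every call to `PROBE` uses at most $D^{O(1)}$ evaluations.

## 4 Accuracy and complexity analysis

Put $\phi=[f]$ and $\Omega=\{x: f(x)<-H\}$. Let $\tilde\phi(x)$ be the mean of $[\tilde f(x)]$. Both $\phi$ and $\tilde\phi$ take values in $[-H,D]$, and $|\tilde\phi-\phi|\le1$. Every evaluation in $\Omega$ is low.

If low evaluations are not rare, repeated calls to `PROBE` will find one. In Subsections 4.2–4.5 we therefore make the opposite assumption.

**Assumption 1** *(A1)–(A3) hold, and a call to `PROBE` makes a low evaluation with probability at most $\delta$.*

### 4.1 Gaussian averages

For a bounded Borel function $\psi$, write $\psi_B(x)=\mathbf E\,\psi(x+Bz)$. Then

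$$B^T\nabla\psi_B(x)=\mathbf E[\psi(x+Bz)z],\qquad B^T\nabla^2\psi_B(x)B=\mathbf E[\psi(x+Bz)(zz^T-I)].$$

For a unit vector $u$, the $k$th derivative of $t\mapsto\psi_B(x+tBu)$ is an average of $\psi$ against the $k$th Hermite polynomial. Its absolute value is therefore at most $\sqrt{k!}\sup|\psi|$. In particular,

$$|B^T\nabla\psi_B|\le\sup|\psi|,\qquad\|B^T\nabla^2\psi_BB\|\le\sqrt2\sup|\psi|. \tag{5}$$

The vector $\hat q(x,B,K)$ is an unbiased estimate of $B^T\nabla\tilde\phi_B(x)$. Its second moment is at most $nD^2$ and its mean square error is at most $nD^2/K$.

Clipping from above preserves the upper bound on the curvature. Clipping from below destroys it, but only slightly if $\Omega$ has small probability.

**Proposition 1** *Assume (A1), and let $\beta_B(x)=\Pr(x+Bz\in\Omega)$. Then*
$$B^T\nabla^2\phi_B(x)B\preceq B^TAB+17D\,\beta_B(x)^{1/4}I.$$

*Proof* By (A1), the second difference of $\min\{f,D\}$ with step $d$ is at most $\|d\|_A^2$. The function $\phi$ dominates $\min\{f,D\}$ and equals it outside $\Omega$. Hence

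$$\phi(y+d)+\phi(y-d)-2\phi(y)\le\|d\|_A^2+4D\,\mathbf 1\{y+d\in\Omega\text{ or }y-d\in\Omega\}. \tag{6}$$

Let $\beta=\beta_B(x)$ and $d=tBu$, where $|u|=1$ and $0<t\le1$. The Cauchy–Schwarz inequality gives $\beta_B(x\pm d)\le e^{t^2/2}\sqrt\beta\le2\sqrt\beta$.

Average (6) over $y=x+Bz$. Apply Taylor's formula, with the bound $\sqrt{24}\,D$ on the fourth derivative. This gives
$$u^TB^T\nabla^2\phi_B(x)Bu\le\|Bu\|_A^2+16D\sqrt\beta\,t^{-2}+Dt^2.$$
Take $t=\beta^{1/8}$, or let $t\to0$ if $\beta=0$. □

### 4.2 The result of `GROW`

**Proposition 2** *Under Assumption 1, with probability at least $1-2/D$,*

$$(2\kappa H)^{-1}I\preceq P_0\preceq A\quad\text{and}\quad\tilde\phi_{B_0}(0)\le H. \tag{7}$$

*Proof* Define
$$\Psi(B)=\tilde\phi_B(0)+\frac{\|B\|_F^2}{2\kappa},\qquad S(B)=B^T\nabla^2\tilde\phi_B(0)B+\kappa^{-1}B^TB.$$

There are at most $D^2$ iterations. In each of them, $\|\hat S-S(B)\|>1$ has probability at most $n(n+1)D^2/M\le D^{-3}$. Each iteration also evaluates a sample $Bz$. By Assumption 1 and Markov's inequality, it has $\beta_B(0)>(34D)^{-4}$ with probability at most $(34D)^4\delta\le D^{-3}$. With probability at least $1-2/D$ neither event ever occurs, and we assume this from now on.

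Averaging (6) with $y=0$ and $d=z$ gives $\phi_I(0)\le2+n/2$. Thus $\Psi(I)\le n+3$.

Consider an update, for which $u^TS(B)u\le8$. The derivative of $\Psi(B(I+tuu^T))$ at $t=0$ is $u^TS(B)u$. We bound the second derivatives of the two terms of $\Psi$.

- For the first term, differentiate the Gaussian density twice with respect to its standard deviation $1+t$ along $u$. This multiplies the density by $(y^4-5y^2+2)/(1+t)^2$, where $y$ is the standardized coordinate. The polynomial has $L^2$ norm $\sqrt{26}$, so the second derivative is at most $6D$.
- For the second term, the second derivative is $\kappa^{-1}|Bu|^2$, which is at most $8+\sqrt2D\le2D$ by (5).

So an update increases $\Psi$ by at most $8t+4Dt^2\le9t$. Since $kt\le H/10$, after $k$ updates
$$\Psi(B)\le n+3+9kt\le H.$$
Because $\tilde\phi\ge-H$, it follows that $\tilde\phi_B(0)\le H$ and $\|B\|_F^2\le4\kappa H$. This gives the first and the last inequality in (7).

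On the other hand,
$$\|B\|_F^2\ge n(\det B)^{2/n}=n(1+t)^{2k/n}\ge ne^{kt/n}.$$
For $k=HD/2$ we would get $e^{10\ell}\le400\kappa\ell$, which is false because $e^\ell\ge4\kappa$. Hence `GROW` stops with $\hat S\succeq7I$.

Proposition 1, (5) and (3) now give
$$6I\preceq S(B_0)\preceq2B_0^TAB_0+\bigl(\tfrac12+\sqrt2\bigr)I.$$
Therefore $B_0^TAB_0\succeq2I$, that is, $P_0\preceq A$. □

### 4.3 A bound for the gradient of the result of `LANG`

In this subsection and the next, we fix a round and condition on everything before it. We write $Y=X+Bz$. The round is called **regular** if (7) holds and

$$P\preceq\Lambda A,\qquad\Pr(Y\in\Omega)\le(17D\Lambda)^{-4}. \tag{8}$$

Let $\gamma$ be the density of $\mathcal N(0,Q^{-1})$, and let $\pi\propto e^{-\tilde\phi_B}\gamma$. Let $\mu$ be the density of $X$, and put $\rho=\mu/\pi$.

**Proposition 3** *In a regular round,*
$$\mathbf E|B^T\nabla\log\rho(X)|^2\le\Lambda^{-1},\qquad\mathbf E\,\tilde\phi_B(X)\le H+1,\qquad\mathbf E\,X^TQX\le9H.$$

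*Proof* In the variable $\xi=B^{-1}x$, the density $\pi$ is proportional to $e^{-U}$, where
$$U(\xi)=\tilde\phi_B(B\xi)+\tfrac12\xi^TW\xi.$$
By (4) and (5), $\nabla U$ is $2D$-Lipschitz.

Let $\mu_t$ be the law of $\xi_t$. Write $\mathrm{KL}$ for relative entropy, and put $\mathrm{FI}(\mu_t\|\pi)=\mathbf E|\nabla\log(\mu_t/\pi)(\xi_t)|^2$. We use the interpolation inequality of Vempala & Wibisono [19], in the form used in [1]: for $kh<t<(k+1)h$,

$$\frac{d}{dt}\mathrm{KL}(\mu_t\|\pi)\le-\frac34\mathrm{FI}(\mu_t\|\pi)+\mathbf E|\nabla U(\xi_t)-G_k|^2. \tag{9}$$

Indeed, by the Fokker–Planck equation the left side equals
$$-\mathrm{FI}(\mu_t\|\pi)+\mathbf E\bigl\langle\nabla\log(\mu_t/\pi)(\xi_t),\,\nabla U(\xi_t)-G_k\bigr\rangle,$$
and Young's inequality gives (9).

Unroll the recursion for $\xi_{kh}$, using $0\prec W\preceq I$. For $kh\le\tau$, the $L^2$ norm of $W\xi_{kh}$ is at most $\sqrt n\,(1+\tau D+\sqrt{2\tau})$. So the $L^2$ norm of $G_k$ is at most $2\tau D\sqrt n$, and $\mathbf E|\xi_t-\xi_{kh}|^2\le3nh$. The last term of (9) is thus at most
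$$2(2D)^2\cdot3nh+2nD^2/M'\le1/\tau.$$

Initially, $\mathrm{KL}(\gamma\|\pi)\le2D$. Now integrate (9), and use that $\mathrm{KL}$ and $\mathrm{FI}$ are convex in their first argument. The time average has Fisher information at most $\frac43(2D+1)/\tau\le1/\Lambda$, which is the first claim. It also satisfies $\mathrm{KL}(\mu\|\pi)\le\mathrm{KL}(\gamma\|\pi)+1$.

Since $Q^{-1}+BB^T=\Sigma_0$, the $\gamma$-average of $\tilde\phi_B$ is $\tilde\phi_{B_0}(0)\le H$. The entropy bound therefore reads
$$\mathrm{KL}(\mu\|\gamma)+\mathbf E\,\tilde\phi_B(X)\le H+1.$$
This proves the second claim and gives $\mathrm{KL}(\mu\|\gamma)\le2H+1$. Finally, the variational formula for relative entropy gives
$$\tfrac14\mathbf E\,X^TQX\le\mathrm{KL}(\mu\|\gamma)+\tfrac n2\log2,$$
which implies the third claim. □

The next result links this distribution to the true gradient. Roughly, $X$ is spread over at least a unit length in every direction of the unknown metric. A large gradient would then force $f(Y)$ to differ from its smoothed value. The auxiliary Gaussian variable in the proof is the one used in proximal samplers [13]. That bounded noise changes a Gibbs density only by a bounded factor is also the basis of [3].

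**Proposition 4** *In a regular round, for every $V>0$,*

$$\mathbf E\bigl[\|g(Y)\|_*\,\mathbf 1\{|f(Y)-\phi_B(X)|<V\}\bigr]\le75\bigl(V+\sqrt H\bigr). \tag{10}$$

*In particular, $\mathbf E\|\nabla\phi(Y)\|_*\le300D$.*

*Proof* The statement and the bounds of Propositions 1 and 3 are invariant under linear changes of variables. For this proof we may therefore take $A=I$. Then $(BB^T)^{-1}\preceq\Lambda I$ and $Q\preceq I$. Proposition 3 gives
$$\mathbf E|\nabla\log\rho(X)|^2\le1,\qquad\mathbf E|QX|^2\le9H.$$
By Proposition 1,
$$\nabla^2\phi_B\preceq(1+b)I,\qquad b=17D\Lambda\,\beta_B^{1/4}.$$
Jensen's inequality and (8) give $\mathbf E\,b(X)\le1$.

*Step 1: removing the noise.* Let $\nu$ be the probability density proportional to
$$\mu\, e^{\tilde\phi_B-\phi_B}\propto\rho\,e^{-\phi_B}\gamma.$$
Then $e^{-2}\mu\le\nu\le e^2\mu$. In Steps 2 and 3, $X$ has density $\nu$. The three expectations above then grow by a factor of at most $e^2$.

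*Step 2: spread along a direction.* Put $Z=X+\zeta$. Given $(Z,z)$, the density of $X$ is $\nu_Z\propto\rho\,e^{-U_Z}$, where
$$U_Z(x)=\phi_B(x)+\tfrac12x^TQx+\tfrac12|x-Z|^2,\qquad\nabla^2U_Z\preceq(3+b)I.$$
Let $w$ be the unit vector in the direction of $g(Z+Bz)$, or a fixed unit vector if this gradient vanishes. It depends only on $(Z,z)$.

Square the identity $\partial_w\log\rho=\partial_w\log\nu_Z+\partial_wU_Z$ and integrate against $\nu_Z$. Integration by parts turns the cross term into $-2\int\partial_w^2U_Z\,\nu_Z$. This is justified because $\nabla U_Z$ grows at most linearly and, almost surely, $\nu_Z$ has finite second moments and finite Fisher information. Averaging over $(Z,z)$ gives

$$\mathbf E(\partial_w\log\nu_Z(X))^2+\mathbf E(\partial_wU_Z(X))^2\le e^2+2(3+e^2)<29. \tag{11}$$

*Step 3: the residual.* Let $R(x)=f(x+Bz)-\phi_B(x)$, and let $R_V$ be $R$ clipped to $[-V,V]$. A second integration by parts and (11) give

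$$\mathbf E\bigl[\partial_wR(X)\,\mathbf 1\{|R(X)|<V\}\bigr]=-\mathbf E\bigl[R_V(X)\,\partial_w\log\nu_Z(X)\bigr]\le\sqrt{29}\,V. \tag{12}$$

Since $g$ is 1-Lipschitz,
$$w^Tg(Y)\ge|g(Z+Bz)|-|\zeta|\ge|g(Y)|-2|\zeta|.$$
Moreover, $\partial_w\phi_B(X)=\partial_wU_Z(X)-w^TQX+w^T\zeta$. Consequently,
$$|g(Y)|\le\partial_wR(X)+3|\zeta|+|\partial_wU_Z(X)|+|QX|.$$
Multiply by $\mathbf 1\{|R(X)|<V\}$ and use (11) and (12). Under $\nu$, the left side of (10) is at most
$$\sqrt{29}\,V+3\sqrt n+\sqrt{29}+3e\sqrt H\le6V+10\sqrt H.$$
Returning to $\mu$ costs a factor $e^2$, which proves (10).

Almost everywhere, $\nabla\phi=g\,\mathbf 1\{-H<f<D\}$. Taking $V=3D$ in (10) proves the last claim. □

### 4.4 The result of `CUT`

Let $q=\sqrt s\,B^T\nabla\tilde\phi_{\sqrt sB}(X')$ be the vector that `CUT` estimates. Then $|q|\le D$, and

$$\Pr(|\hat q-q|>1)\le nD^2/M\le D^{-4}. \tag{13}$$

**Proposition 5** *Every cut at least doubles $\det P$. In a regular round, the probability of a cut with $P^+\not\preceq\Lambda A$ is at most $2D^{-4}$.*

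*Proof* At a cut, $a^TP^{-1}a=|\hat q|^2/25\ge7n$. Hence
$$\det P^+\ge\Bigl(1-\frac1n\Bigr)^n\Bigl(1+\frac{a^TP^{-1}a}{n-1}\Bigr)\det P\ge2\det P.$$

Put $p=\nabla\phi_{\sqrt sB}(X')$. The point $X'+\sqrt sBz$ has the same law as $Y$. So Jensen's inequality and Proposition 4 give $\mathbf E\|p\|_*\le300D$.

By Markov's inequality and (13), outside an event of probability $300D^{-5}+D^{-4}\le2D^{-4}$ we have
$$\|p\|_*\le\sqrt\Lambda\quad\text{and}\quad|\hat q-q|\le1.$$
By (5), the noise changes $q$ by at most 1. Thus $|\hat q-\sqrt sB^Tp|\le2$. For every $d$, (8) then gives
$$5|a^Td|\le|p^Td|+2|B^{-1}d|\le3\sqrt\Lambda\,\|d\|_A.$$
Therefore $aa^T+P_0\preceq(0.36\Lambda+1)A\preceq\Lambda A$, and so $P^+\preceq\Lambda A$. □

Call a point $y$ **good** if
$$\|g(y)\|_*\le3\cdot10^5\sqrt H\quad\text{and}\quad-H\le f(y)<D.$$

**Proposition 6** *Suppose that a regular round makes a cut with probability at most $D^{-2}$. Then $Y$ is good with probability at least $0.8$.*

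*Proof* If there is no cut and $|\hat q-q|\le1$, then $|q|^2\le200n$. With (13), this gives
$$\mathbf E|q|^2\le200n+D^2(D^{-2}+D^{-4})\le201n.$$

Take a Brownian motion $w_t$ independent of $X$, and put $X_s=X+Bw_{1-s}$. We may take $Y=X_0$. Let $s_0=e^{-T}=(\kappa D^5)^{-1}$.

As $s$ decreases from 1, the process $\tilde\phi_{\sqrt sB}(X_s)$ is a martingale. Itô's isometry and the substitution $s=e^{-\lambda}$ give
$$\mathbf E\bigl(\tilde\phi_{\sqrt{s_0}B}(X_{s_0})-\tilde\phi_B(X)\bigr)^2=\int_{s_0}^1\mathbf E\bigl|B^T\nabla\tilde\phi_{\sqrt sB}(X_s)\bigr|^2ds=T\,\mathbf E|q|^2\le65H.$$

For the scales below $s_0$ we use the Gaussian $L^1$ Poincaré inequality [17]. It implies $\mathbf E|\psi(z)-\mathbf E\psi(z)|\le2\,\mathbf E|\nabla\psi(z)|$ for bounded, locally Lipschitz $\psi$. By (7), $\|B\|^2\le2\kappa H$. Together with (3) and Proposition 4, this gives
$$\mathbf E\bigl|\phi(Y)-\phi_{\sqrt{s_0}B}(X_{s_0})\bigr|\le2\sqrt{2\kappa Hs_0}\cdot300D\le1.$$
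Using $|\tilde\phi-\phi|\le1$ twice, we obtain
$$\mathbf E|\phi(Y)-\phi_B(X)|\le3+\sqrt{65H}\le9\sqrt H.$$

Put $V=180\sqrt H$. Each of the following four events has probability at most $1/20$.

1. $|\phi(Y)-\phi_B(X)|\ge V$. This follows from Markov's inequality.
2. $\phi(Y)=D$. Here $\phi+H\ge0$ and $\mathbf E\,\phi(Y)\le H+2$ by Proposition 3. So the probability is at most $(2H+2)/(41H)$.
3. $Y\in\Omega$. This follows from (8).
4. $|f(Y)-\phi_B(X)|<V$ and $\|g(Y)\|_*>3\cdot10^5\sqrt H$. This follows from (10).

Outside events 2 and 3, we have $f(Y)=\phi(Y)\in[-H,D)$. Outside all four, $Y$ is good. □

### 4.5 The result of `PROBE`

**Proposition 7** *Under Assumption 1, `PROBE` returns a good point with probability at least $3/4$.*

*Proof* Let $\mathcal E_j$ be the event that rounds $1,\dots,j$ are regular. It is determined before round $j$ starts. Regularity can first be lost in three ways.

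- Condition (7) fails. This has probability at most $2/D$.
- A cut in a regular round destroys $P\preceq\Lambda A$. By Proposition 5, this has probability at most $2JD^{-4}=2/D$.
- The second condition in (8) fails in some round. Each $Y_j$ is evaluated, so $\Pr(Y_j\in\Omega)\le\delta$. By Markov's inequality, the total probability is at most $J(17D\Lambda)^4\delta\le1/D$.

Hence $\Pr(\mathcal E_J)\ge1-5/D$.

At the start of a regular round,
$$\det P/\det P_0\le(2\kappa H\Lambda)^n\le(\kappa D^{13})^n.$$
By Proposition 5, the number of cuts in the rounds for which $\mathcal E_j$ holds is at most
$$1+n\log_2(\kappa D^{13})\le120n\ell=0.03D.$$

Let $p_j$ be the conditional probability of a cut in round $j$. Then $\sum_j\mathbf E[\mathbf 1_{\mathcal E_j}p_j]\le0.03D$, and so
$$\frac1J\sum_{j=1}^J\Pr\bigl(\mathcal E_j\text{ and }p_j>D^{-2}\bigr)\le0.03.$$
Proposition 6 thus applies to the selected round with probability at least $0.97-5/D$. Finally, $0.8\,(0.97-5/D)\ge3/4$. □

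### 4.6 A probabilistic bound for `ALDFO`

We state the result in the original units.

**Theorem 2** *Assume (A1)–(A3), and put $\varepsilon=3\cdot10^6\sqrt{n\ell\omega}$. `ALDFO` stops after at most*
$$(n\ell)^{O(1)}\,(1+\Delta/\varepsilon^2)\log\bigl((2+\Delta/\varepsilon^2)/\eta\bigr)$$
*evaluations. With probability at least $1-\eta$, one of the returned outputs $y$ of `PROBE` is an $\varepsilon$-solution and satisfies $f(x_{\rm best})\le f(y)+\varepsilon^2$. The first of these outputs has both properties with probability at least $2/3$.*

*Proof* In normalized units, each change of the best point lowers $\tilde f_{\rm best}$ by at least $H-1$. This value stays between $\widehat f-1$ and $f(x^0)+1$. So there are at most $1+(\Delta+2)/(H-1)$ iterations, and the bound on the evaluations follows.

Suppose that Assumption 1 fails in iteration $k$. Then the conditional probability of stopping in this iteration is at most $\eta/(4k^2)$. Summing over $k$ gives at most $\eta/2$.

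Now condition on the past and on stopping in an iteration in which Assumption 1 holds. Stopping means that no call makes a low evaluation, so the calls remain independent. By Proposition 7, each returns a good point with probability at least $3/4-\delta\ge0.7$. All $\lceil\log_2(2/\eta)\rceil$ returned outputs fail with probability at most $\eta/2$. Overall, the first output is good with probability at least $0.7(1-\eta/2)\ge2/3$.

Undoing the shift of values, a good point $y$ satisfies $\|g(y)\|_*\le\varepsilon$ and
$$f(y)<\tilde f_{\rm best}+D\le f(x^0)+D+1,\qquad f(x_{\rm best})\le\tilde f_{\rm best}+1\le f(y)+H+1.$$
Since $D+1\le\varepsilon^2$, the claims follow. □

**Corollary 1** *Assume also the Polyak–Łojasiewicz inequality $\|g(x)\|_*^2\ge2\sigma(f(x)-\widehat f)$ for all $x$, with $0<\sigma\le1$. Then, with probability at least $1-\eta$,*
$$f(x_{\rm best})-\widehat f=O(n\ell\omega/\sigma).$$

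*Proof* For the point $y$ of Theorem 2, $f(x_{\rm best})-\widehat f\le\varepsilon^2+\varepsilon^2/(2\sigma)$. □

The Euclidean gradient bound of [8] gives $O(n\kappa\omega/\sigma)$ for this class.

### 4.7 Moderate condition numbers

For small $\kappa$, it suffices to use the standard Gaussian smoothing of [7, 15] with a suitable radius.

**Proposition 8** *Assume (A1)–(A3), and put $\varepsilon=4(n\kappa)^{1/4}\sqrt\omega$. With probability at least $2/3$, an $\varepsilon$-solution can be found with $(n\kappa)^{O(1)}(1+\Delta/\varepsilon^2)\log(2+\Delta/\varepsilon^2)$ evaluations.*

*Proof* Put $r=(n\kappa)^{1/4}$, $\alpha=(\kappa/n)^{1/4}$ and $F(x)=\mathbf E\,\tilde f(x+\alpha z)$. By (A1), (3) and (5), applied to the noise,
$$|F-f|\le1+r^2/2,\qquad\|\nabla F-g\|_*\le\alpha\sqrt n+\sqrt\kappa/\alpha=2r.$$
Also, $\nabla F$ is Lipschitz in the Euclidean norm with constant $L_F=1+\sqrt2/\alpha^2$.

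The vector
$$\frac{\tilde f(x+\alpha z)-\tilde f(x-\alpha z)}{2\alpha}\,z$$
has mean $\nabla F(x)$. Its norm is at most $(|g(x)||z|+\alpha|z|^2/2+1/\alpha)|z|$, so its second moment is at most $(n\kappa)^{O(1)}(1+|\nabla F(x)|^2)$.

Let $\theta=\kappa^{-1/2}$. In iteration $k$, take a coordinatewise median of means of $(n\kappa)^{O(1)}\log(k+1)$ such vectors. With probability at least $1-1/(6k^2)$, the result $\hat g$ has error at most $(|\nabla F(x)|+\theta)/8$, and hence at most $(|\hat g|+\theta)/7$. With probability at least $2/3$, this holds in all iterations.

If $|\hat g|>\theta$, the step $-\hat g/L_F$ lowers $F$ by at least $\theta^2/(5L_F)$. This can happen at most $5\kappa L_F(\Delta+2+r^2)$ times. Otherwise we stop. At that point $|\nabla F(x)|\le2\theta$, so
$$\|g(x)\|_*\le2+2r\le4r,\qquad f(x)\le f(x^0)+2+r^2\le f(x^0)+(4r)^2. \qquad\square$$

*Proof of Theorem 1(i)* Any upper bound on the noise may be used as $\omega$. We increase $\omega$ until the hypothesis holds with equality, up to an absolute constant. If $n\ell\le\sqrt{n\kappa}$, apply Theorem 2 with $\eta=1/20$ and return the first output. Otherwise $\kappa<n\ell^2$, and Proposition 8 applies. □

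## 5 Lower bounds

The hard functions have a narrow valley in a hidden direction. Near the starting point, the slope of the valley is masked by the noise. The walls rise only logarithmically, which is slow enough that they do not reveal the direction at any scale.

**Theorem 3** *Let $m\ge2$ and $\omega\le\varepsilon^2\le\omega\sqrt{\kappa m}/1080$.*

*(i) For every randomized algorithm with $N$ evaluations, there is a problem satisfying (A1)–(A3) with deterministic noise, $\Delta\le36\varepsilon^2$ and $\|g(x^0)\|_*=3\varepsilon$, on which the following hold with probability at least $3/4$.*

*(a) Every evaluated point $x\ne x^0$ has $\tilde f(x)>\tilde f(x^0)$.*

*(b) Every evaluated or returned point $x$ with $\|g(x)\|_*\le\varepsilon$ satisfies*

$$f(x)\ge f(x^0)+\frac{m\omega}{4}\log\Bigl(1+\frac{\kappa\omega}{324\,\varepsilon^2}\Bigr)-\omega. \tag{14}$$

*(ii) For every deterministic algorithm that makes $N$ evaluations and returns one point, there is a problem satisfying (A1)–(A3) with $\Delta\le72\varepsilon^2$ for which the returned point has $\|g\|_*=3\varepsilon$.*

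By (a), a method that accepts only improvements of the observed value, such as `VRDFON`, stays at $x^0$ during these $N$ evaluations. By (b), a method that reaches a small gradient must first climb.

*Proof* Normalize so that $\omega=L=1$ and $x^0=0$. Put
$$\theta=m^{-1/2},\qquad G=3\varepsilon,\qquad R=\frac{\sqrt{\kappa m}}{6G}.$$
The hypotheses give $G\ge3$ and $R\ge20G$.

*The functions.* For a unit vector $v$, let $A_v=I-(1-\kappa^{-1})vv^T$. Write
$$w=A_v^{1/2}x=y+tv,\qquad y=x-(v^Tx)v,\qquad t=v^Tx/\sqrt\kappa.$$

Let $\chi(w)\in[0,1]$ be a radial cutoff that equals 1 for $|w|\le R$ and 0 for $|w|\ge2R$. With a continuously differentiable, piecewise quadratic profile, we have $|\nabla\chi|\le2/R$, and $\nabla\chi$ is $4/R^2$-Lipschitz. Define
$$\psi(x)=\frac m4\log\Bigl(1+\frac{|x|^2}m\Bigr),\qquad b(w)=4G^2\sin\Bigl(\frac t{4G}\Bigr)\chi(w),\qquad f_v(x)=\psi(y)+b(w).$$

The Hessian of $\psi$ has norm at most $1/2$. The gradient of $b$ is Lipschitz with constant at most
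$$\frac14+\frac{4G}R+\frac{16G^2}{R^2}\le\frac12.$$
So $f_v$ has a 1-Lipschitz gradient as a function of $w$, which is (A1) with $A=A_v$. The norm $\|g\|_*$ is the Euclidean norm of the gradient with respect to $w$. Also, $f_v(0)=0$, $f_v\ge-4G^2=-36\varepsilon^2$, and $\|g(0)\|_*=G$.

*The noise.* Call $x$ **typical** if $|v^Tx|\le\theta|x|$. At a typical point $|y|^2\ge(1-\theta^2)|x|^2$. Since $\theta^2\le1/2$,
$$0\le\psi(x)-\psi(y)\le-\frac m4\log(1-\theta^2)\le\frac12.$$
If in addition $|w|\le2R$, then $|v^Tx|\le\sqrt2\,\theta|y|\le3\theta R$. Hence $|t|\le1/(2G)$ and $|b(w)|\le G|t|\le1/2$. If $|w|>2R$, then $b(w)=0$.

So $|f_v-\psi|\le1$ at all typical points. The oracle that returns $\psi(x)$ at typical points and $f_v(x)$ elsewhere therefore satisfies (A3).

*Hiding the direction.* Choose $v$ uniformly on the sphere. By the bound on spherical caps [2, Lemma 2.2], a fixed point fails to be typical with probability at most
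$$2e^{-n\theta^2/2}=\frac1{4(N+1)}.$$
Fix the random choices of the algorithm, and run it with the answers $\psi(x)$. Its $N$ evaluation points and its output do not depend on $v$. They are all typical with probability at least $3/4$, and in that case the run on $f_v$ is the same. By averaging, there is a fixed $v$ for which all these points are typical with probability at least $3/4$ over the choices of the algorithm.

*Proof of (i).* Claim (a) holds because $\psi(x)>\psi(0)$ for $x\ne0$.

For (b), let $x$ be typical. If $|w|\le R$, then
$$\|g(x)\|_*\ge G\cos\bigl(t/(4G)\bigr)\ge G/2>\varepsilon.$$
If $|w|>R$, then $|x|\ge|w|>R$, and
$$f_v(x)\ge\psi(x)-1\ge\frac m4\log\Bigl(1+\frac{R^2}m\Bigr)-1.$$
Since $R^2/m=\kappa/(324\varepsilon^2)$, this is (14).

*Proof of (ii).* Answer every evaluation with 0. Let $x_1,\dots,x_N$ be the evaluation points and $x^*$ the output. By the same cap bound, there is a $v$ for which all $x_i-x^*$ are typical. Take
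$$f(x)=b\bigl(A_v^{1/2}(x-x^*)\bigr).$$
Then $|f(x_i)|\le1/2$, so the answers are admissible. Moreover, $\Delta\le8G^2=72\varepsilon^2$ and $\|g(x^*)\|_*=G$. □

*Proof of Theorem 1(ii)* Put $u=\sqrt{\kappa/m}$. Since $\log(1+u)\le u$, we have $\varepsilon^2\le\omega\sqrt{\kappa m}/1080$. So Theorem 3 applies, and $\kappa\omega/(324\varepsilon^2)\ge u$. By (14), every evaluated or returned point with $\|g\|_*\le\varepsilon$ exceeds $f(x^0)$ by at least
$$\frac{m\omega}4\log(1+u)-\omega\ge270\varepsilon^2-\varepsilon^2>\varepsilon^2.$$
Such a point is not an $\varepsilon$-solution. □

## 6 Conclusion

For the solution concept (2) and an unknown scaling, the squared limit accuracy of noisy nonconvex DFO is $n\omega\log(1+\sqrt{\kappa/n})$, up to logarithmic factors in the dimension and the budget. The order $\sqrt{n\omega}$ from the analysis of `VRDFON` is thus pessimistic when the scaling is known. For an unknown and very bad scaling, it is the correct order up to logarithms, including a necessary factor $\sqrt{\log\kappa}$. In that regime it cannot be guaranteed by deterministic methods or by methods that return their best point.

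Three questions remain open.

• The degree of the polynomial in Theorem 2 exceeds 100. `ALDFO` shows that the accuracy is attainable, but it is not a practical solver. We do not know whether a standard matrix adaptation strategy attains the same accuracy.

• The thresholds for $\varepsilon^2$ in Theorem 1 differ by a factor of up to $O(\log N)$, and by a further factor of up to $O(\log n)$ for $n<\kappa<n^2$.

• Theorem 1(ii) uses the condition on the function value in (2). We have not determined the limit accuracy of randomized methods that may return points with arbitrarily large values.
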